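\documentclass{article}

\usepackage{mathtools, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\CAdv}{CAdv}
\DeclareMathOperator{\TMR}{TMR}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Least Cost of Chain of Thought:\\ Stable Reasoning and the Adversary Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

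\begin{document}
\maketitle

\begin{abstract}
Zhang, Dong, Cesari, and Mao bound the error of a given chain rule in terms of an amplification factor.
We ask how small this factor can be when the task is given and the chain rule is free.
We consider arbitrary finite classes of nonexpansive, possibly nonlinear, ground truths acting on sequences of Euclidean tokens.
The answer is the value $\sB$ of an explicit optimization problem: the least factor of a stable rule that solves the task lies between $\sB/2$ and $2\sB+1/2$.
This cost is really incurred.
When distinct answers are separated by a constant, the best stable rule corrects hypothesis errors of order $1/\sB$, and no stable rule of any length does better.
With any stability constant above one, the tolerance jumps to its information-theoretic limit.
For Boolean tasks, the least factor, the least length, and the inverse tolerance of stable rules all agree, up to absolute constants, with a known quantity.
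It is Ambainis's positive-weight quantum adversary bound for latent vectors, and the classical adversary bound for soft tokens.
These two bounds, which are not tight for quantum and randomized algorithms, are thus tight for stable Chain of Thought.
\end{abstract}

\section{Introduction}

Chain of Thought (CoT) lets a language model answer a hard question by answering a sequence of easier ones~\citep{wei}.
Zhang, Dong, Cesari, and Mao~\citep{source} describe this process by a \emph{chain rule}, which writes each question from the earlier questions and answers.
Small errors in the answers displace the later questions, and the resulting loss is the \emph{trajectory-mismatch risk} (TMR).
They bound the TMR by an amplification factor that depends on the length of the rule and on its Lipschitz constants, and they construct a rule that attains the bound.
Li, Zhang, Duan, and Zhang~\citep{li} have since given a bound of the same kind through products of Jacobian norms, together with training methods that shorten the chain and reduce these norms.

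Both works analyze a reasoning procedure that has already been chosen, and both suggest making it shorter and more contractive.
This cannot go on indefinitely, because a rule that ignores the answers amplifies nothing and also solves nothing.
We therefore ask:
\begin{quote}
\emph{Among all stable chain rules that solve a given task, what is the least amplification factor?}
\end{quote}
To pose the question, we let the ground truth be an unknown member of a known class.
We require one rule to recover the hard answer for every member, using easy questions only.

The answer rests on a simple principle.
A rule cannot tell an error in an answer from the difference between two possible ground truths.
It has to amplify the second kind of discrepancy, so it also amplifies the first.
This resembles the hybrid and adversary arguments of quantum query complexity~\citep{bbbv,ambainis}.
We show that in Euclidean space it is the only obstruction.
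The converse combines Kirszbraun's extension theorem with the catalyst idea of Belovs and Yolcu~\citep{by}.

\paragraph{Our contributions.}
The main results are as follows; Section~\ref{sec:related} discusses further literature.
\begin{itemize}
\item We attach a number $\sB$ to every task and prove that the least amplification factor of a stable rule lies in $[\sB/2,\,2\sB+1/2]$.
For a single map iterated to equilibrium, the best contraction rate is exactly $\sqrt{\sB/(1+\sB)}$ (Theorem~\ref{thm:factor}).
We also determine the least length of a stable rule, up to a logarithm of the margin between answers (Theorem~\ref{thm:length}).

\item For a Boolean function $P$ of $n$ facts, we prove that the least length $K^\star$ of a stable latent CoT satisfies
\[
\Adv(P)\le K^\star-1\le\lceil 4\Adv(P)\rceil,
\]
where $\Adv$ is the positive-weight quantum adversary bound.
With soft tokens, the classical adversary bound takes its place, up to a further factor of two (Theorem~\ref{thm:boolean}).
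We know of no earlier query model whose complexity is characterized by $\Adv$.

\item We prove a lower bound on the actual TMR of \emph{every} stable rule that solves the task, and a matching guarantee when the margin is constant.
We also show that rules in the exponential regime of~\citep{source} can correct far larger errors than any stable rule (Theorem~\ref{thm:errors}).
\end{itemize}

\section{Formalizing Reasoning Tasks}

\subsection{Chain rules and tasks}

We first recall the definitions of~\citep{source}.
A \emph{$K$-step chain rule} on a metric space $(\cX,\rho)$ is a list of maps $D^{(k)}\colon\cX^{2k-1}\to\cX$, for $k\in[K]$.
On a prompt $x$ and with an \emph{answer map} $f\colon\cX\to\cX$, it generates the questions and answers
\[
Q_f^{(k)}\coloneqq D^{(k)}\bigl(x,Q_f^{(1)},A_f^{(1)},\dots,Q_f^{(k-1)},A_f^{(k-1)}\bigr),
\qquad
A_f^{(k)}\coloneqq f\bigl(Q_f^{(k)}\bigr).
\]
The prompt is \emph{recoverable} for a ground truth $g$ if $A_g^{(K)}=g(x)$.
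A map is \emph{$\delta$-stable} if it has coordinate-wise Lipschitz constants whose sum is at most $\delta$.
We call a rule $\delta$-stable if all its steps are, and we use \emph{stable} to mean $1$-stable.

We take $\rho$ as the loss and test on a single prompt, so that
$\TMR(f,g)=\rho\bigl(f(Q_f^{(K)}),f(Q_g^{(K)})\bigr)$.
Write $d(f,g)\coloneqq\sup_{x\in\cX}\rho(f(x),g(x))$.
For a $\delta$-stable rule and a $1$-stable hypothesis $f$, Theorem~2 of~\citep{source} states that
\begin{equation}\label{eq:source}
\TMR(f,g)\le\kappa_K(\delta)\,d(f,g),
\qquad\text{where}\quad
\kappa_K(\delta)\coloneqq\sum_{j=1}^{K-1}\delta^j .
\end{equation}
In the notation of that paper, $\kappa_K(\delta)=\delta\,\alpha_K(1,\delta)$.
We call $\kappa_K(\delta)$ the \emph{amplification factor} of the rule.
As $K$ grows, it is bounded for $\delta<1$, linear for $\delta=1$, and exponential for $\delta>1$.

\begin{definition}
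A \emph{task} consists of:
\begin{itemize}
\item a compact convex set $\cV$ of \emph{tokens} in the unit ball of a Euclidean space, containing the blank token $0$;
\item a finite set $Z$ of \emph{worlds} and, for each $z\in Z$, a $1$-Lipschitz map $G_z\colon\cV\to\cV$ with $G_z(0)=0$;
\item for each $z\in Z$, a \emph{target} $y_z$ in the unit ball of a Euclidean space $E$.
\end{itemize}
We assume that the targets are not all equal, and that $G_z\ne G_w$ whenever $y_z\ne y_w$.
The \emph{margin} is $m\coloneqq\min\{\norm{y_z-y_w}:y_z\ne y_w\}\in(0,2]$.
\end{definition}

The map $G_z$ answers the elementary questions in world $z$, and $y_z$ answers the hard one.
We allow a question to contain any number of tokens and a scratchpad.
Let $\cU\coloneqq L^2([0,1];\cV)$, so that a finite sequence of tokens is a step function in $\cU$.
The set of \emph{contexts} is
\[
\cC\coloneqq\{(s,u):s\in E,\ \norm{s}\le2,\ u\in\cU\},
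\qquad
\norm{(s,u)}^2\coloneqq\norm{s}^2+\norm{u}_{L^2}^2,
\]
and we call $s$ the \emph{scratchpad}.
The set $\cC$ is a closed convex subset of a Hilbert space, and its elements have norm at most $\sqrt5$.
Let $\cX\coloneqq\cC\cup\{x_\star\}$, where the hard prompt $x_\star$ is at distance $5$ from every context.
The ground truth of world $z$ copies the scratchpad and answers each token:
\[
g_z(s,u)\coloneqq(s,G_z\circ u),
\qquad
g_z(x_\star)\coloneqq(y_z,0).
\]
Each $g_z$ is $1$-stable.
From now on, all rules are run on the prompt $x_\star$.

\begin{definition}
A chain rule \emph{solves} the task if its steps take values in $\cC$ and $x_\star$ is recoverable for every $g_z$.
Let $\kappa^\star$ be the infimum of $\kappa_K(\delta)$ over all $K$ and all $\delta\le1$ such that some $\delta$-stable $K$-step rule solves the task.
Let $K^\star$ be the least length of a stable rule that solves it.
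\end{definition}

Thus $\cC$ plays the role of the training domain, and the rule may not ask the hard question itself.

\begin{example}[Boolean tasks]\label{ex:boolean}
Let $Z\subseteq\{\pm1\}^n$ and let $P\colon Z\to\{\pm1\}$ be nonconstant.
A world assigns truth values to $n$ facts.
The target is $y_z\coloneqq P(z)\in\R$, so $m=2$.
The token $e_i\in\R^n$ asks about the $i$-th fact and receives the answer $z_ie_i$.
Superpositions are answered linearly:
\[
G_z(v)\coloneqq(z_1v_1,\dots,z_nv_n).
\]
In the \emph{soft-token task}, $\cV\coloneqq\conv\{\pm e_1,\dots,\pm e_n\}$.
In the \emph{latent task}, $\cV$ is the Euclidean unit ball.

Without stability, every latent task takes two steps.
The token $(1,\dots,1)/\sqrt n$ receives the answer $z/\sqrt n$, and the second step writes $P(z)$ on the scratchpad.
Distinct answers are at distance at least $2/\sqrt n$, so this step can be made $\sqrt n$-stable (Lemma~\ref{lem:extend}).
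\end{example}

\subsection{Two adversary programs}

A \emph{profile} $\mathbf u=(u_z)_{z\in Z}\in\cU^Z$ lists the tokens asked in each world.
Define three $Z\times Z$ matrices by
\[
Y_{zw}\coloneqq\norm{y_z-y_w}^2,
\quad
N(\mathbf u)_{zw}\coloneqq\norm{u_z-u_w}^2,
\quad
M(\mathbf u)_{zw}\coloneqq\norm{G_z\circ u_z-G_w\circ u_w}^2-\norm{u_z-u_w}^2 .
\]
The matrix $Y$ is the separation between worlds that must be reached.
The \emph{spread} $N$ is the separation needed just to ask the profile.
The \emph{gain} $M$ is the change in separation caused by answering it, and may have negative entries.
All matrix inequalities in this paper are entrywise.

\begin{definition}
The \emph{adversary values} of a task are
\begin{align*}
\sA&\coloneqq\min\{W\ge0:\ W M(\mathbf u)\ge Y\text{ for some profile }\mathbf u\},\\
\sB&\coloneqq\min\{W\ge0:\ W M(\mathbf u)\ge Y+N(\mathbf u)\text{ for some profile }\mathbf u\}.
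\end{align*}
\end{definition}

Both minima exist, and $0<\sA\le\sB<\infty$ (Lemma~\ref{lem:mix}).
In the first program, $W$ repetitions of the gain must pay for the targets.
In the second, they must also pay for the profile's own spread.
Each program involves only one round of questions, and lets those questions depend freely on the unknown world.

\section{Benefit of Stable CoT}

\subsection{The least amplification factor and the least length}

Our first result shows that amplification is a resource, and that $\sB$ is the amount of it that a task requires.

\begin{theorem}\label{thm:factor}
Fix any task, and let $\delta_\star\coloneqq\sqrt{\sB/(1+\sB)}$.
\begin{enumerate}
\item For any $\delta\ge0$, every $\delta$-stable $K$-step rule that solves the task satisfies $\kappa_K(\delta^2)\ge\max\{\sA,\sB/2\}$.
\item For any $\delta>\delta_\star$, some $\delta$-stable rule solves the task.
\item Let $\delta<1$. There is a $\delta$-Lipschitz map $F\colon\cC\to\cC$ such that, for every $z$, the fixed point of $F\circ g_z$ has scratchpad $y_z$, if and only if $\delta\ge\delta_\star$.
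\end{enumerate}
In particular,
\[
\frac{\sB}{2}\le\kappa^\star\le2\sB+\frac12 .
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:factor}.

\begin{proof}[Proof sketch.]
Run the rule in all worlds at once.
By stability, the squared distances between the $k$-th questions are at most a nonnegative combination of earlier gains, of total weight at most $\kappa_K(\delta^2)$.
Mixing the profiles of all steps with these weights pays for $Y$.
The spread of this mixture is paid for by still earlier gains, and so on.
Summing the resulting geometric series costs a factor of two.

Conversely, take a profile that is optimal for $\sB$ and put $q_z\coloneqq(y_z,u_z)$.
The defining inequality says exactly that the assignment $g_z(q_z)\mapsto q_z$ is $\delta_\star$-Lipschitz.
Kirszbraun's theorem extends it to one map $F$ that does not depend on $z$.
In world $z$, the iteration of $F\circ g_z$ converges to $q_z$ from any starting point, so the rule finds the right question without knowing the world.
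Enlarging the targets slightly leaves room for a last step that rounds to $y_z$ exactly.
\end{proof}

The same programs control the number of steps.

\begin{theorem}\label{thm:length}
For any task,
\[
\sA\le K^\star-1\le\Bigl\lceil\frac{16\,\sA}{m^2}\Bigr\rceil
\qquad\text{and}\qquad
\frac{\sB}{2}\le K^\star-1\le1+\Bigl\lceil(8\sB+2)\ln\frac9m\Bigr\rceil .
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:length}.

\begin{proof}[Proof sketch.]
Only the first upper bound needs a new construction, which follows the catalyst scheme of~\citep{by}.
Suppose that an optimal profile for $\sA$ were supplied at the start, on a fraction $m^2/4$ of the positions.
A nonexpansive step could then move its gain to the scratchpad and restore the profile for the next round.
Starting from the blank context instead introduces an error of at most $m/2$.
Stability keeps this error from growing, and the last step removes it.
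\end{proof}

\subsection{Latent vectors, soft tokens, and query complexity}

For $P$ as in Example~\ref{ex:boolean}, define
\begin{align*}
\frac1{\Adv(P)}&\coloneqq\max_{p}\ \min_{P(z)\ne P(w)}\ \sum_{i:z_i\ne w_i}\sqrt{p_z(i)\,p_w(i)},\\
\frac1{\CAdv(P)}&\coloneqq\max_{p}\ \min_{P(z)\ne P(w)}\ \sum_{i:z_i\ne w_i}\min\{p_z(i),p_w(i)\},
\end{align*}
where $p=(p_z)_{z\in Z}$ ranges over families of probability distributions on $[n]$.
These are the minimax forms~\citep{lm,ss,abk} of the positive-weight quantum adversary bound, due to Ambainis~\citep{ambainis}, and of the classical adversary bound, which originates with Aaronson~\citep{aaronson}.
They were introduced as lower bounds on quantum and randomized query complexity.

\begin{theorem}\label{thm:boolean}
Let $P$ be any nonconstant, possibly partial, Boolean function.
\begin{enumerate}
\item For the latent task, $\sA=\Adv(P)$.
\item For the soft-token task, $\CAdv(P)\le\sA\le2\CAdv(P)$.
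\end{enumerate}
In both cases, $1\le\sA\le\sB\le10\sA$ and
\[
\sA\le\kappa^\star\le K^\star-1\le\lceil4\sA\rceil .
\]
For the latent task, the last bound is achieved with one token per question, that is, within $\R^{n+1}$.
\end{theorem}

The complete proof is in Appendix~\ref{app:boolean}.

\begin{proof}[Proof sketch.]
Here $M(\mathbf u)_{zw}=4\sum_{i:z_i\ne w_i}\int u_{z,i}u_{w,i}$.
On the Euclidean ball, the Cauchy--Schwarz inequality shows that profiles of the form $u_z=\sqrt{p_z}$ are optimal.
With soft tokens, each integral is at most the smaller of the two masses placed on fact $i$, and correlated sampling achieves half of this.
\end{proof}

Known facts about the adversary bounds now become facts about CoT.

\paragraph{Latent vectors save at most a square.}
Deciding whether any of the $n$ facts is false has $\Adv=\sqrt n$ and $\CAdv=n$.
A stable CoT therefore needs $\Theta(\sqrt n)$ steps with latent vectors and $\Theta(n)$ steps with soft tokens, however many tokens each question contains.
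No Boolean task has a larger gap, since $\Adv\le\CAdv\le2\Adv^2$~\citep[Theorem~9]{abk}.
For total functions, $\CAdv$ is within a constant factor of fractional block sensitivity~\citep{akpv}, which therefore gives the soft-token length.

\paragraph{Stable CoT can use fewer queries than a quantum algorithm.}
For total $P$, one has $\Adv(P)\le\sqrt{C_+C_-}$, where $C_\pm$ are the certificate complexities of the two outputs~\citep{ss}.
This is usually regarded as a weakness of the lower-bound method.
Theorem~\ref{thm:boolean} turns it into an upper bound.
For example, a stable latent CoT decides whether $k$ integers of $\lceil3\log_2k\rceil$ bits are distinct in $O(\sqrt k\log k)$ steps, whereas quantum algorithms need $\Omega(k^{2/3})$ queries~\citep{as}.

\paragraph{Expansive steps reduce the factor at most quadratically.}
For every $\delta$, Theorem~\ref{thm:factor} gives $\kappa_K(\delta)\ge\sqrt{\kappa_K(\delta^2)}\ge\sqrt{\sA}$.
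The latent parity task has $\sA=n$, so the two-step rule of Example~\ref{ex:boolean} attains this bound.
Every stable rule for parity has factor at least $n$.

\section{Cost of Stable CoT}

Inequality~\eqref{eq:source} is only an upper bound, so a rule with a large factor might still correct its errors.
We now determine how much correction is possible.
Let $d_\cC(f,g)\coloneqq\sup_{c\in\cC}\rho(f(c),g(c))$.
This distance places no constraint on the direct answer $f(x_\star)$.

\begin{definition}
A rule with values in $\cC$ \emph{tolerates} $\e\ge0$ if $Q_f^{(K)}=(y_z,0)$ for every world $z$ and every hypothesis $f$ with $d_\cC(f,g_z)\le\e$.
\end{definition}

Such a rule solves the task.
Every hypothesis within $\e$ of $g_z$, stable or not, then has TMR zero, and its final answer is within $\e$ of $g_z(x_\star)$.

\begin{theorem}\label{thm:errors}
Fix any task.
\begin{enumerate}
\item For every integer $K\ge2+(8\sB+2)\ln(9/m)$, some stable $K$-step rule tolerates $m/(32\sB+8)$.
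\item Suppose that $\sB\ge6$. For every stable rule, of any length, that solves the task, there is a world $z$ such that the $1$-stable hypothesis $f\coloneqq(1-3/\sB)\,g_z$ satisfies
\[
d(f,g_z)\le\frac7{\sB}
\qquad\text{and}\qquad
\TMR(f,g_z)>\frac m8 .
\]
\item Let $\e_0\coloneqq\frac12\min_{y_z\ne y_w}\max_{v\in\cV}\norm{G_z(v)-G_w(v)}$.
For every $\delta>1$ and every $\e\in[0,\e_0)$, some $\delta$-stable rule tolerates $\e$.
No rule tolerates $\e_0$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:errors}.

\begin{proof}[Proof sketch.]
For the first claim, the contraction built for Theorem~\ref{thm:factor} brings the trajectory within $O((1+\sB)\e)$ of its fixed point, and the last step rounds the error away.
For the second, shrinking every answer by a factor $1-\eta$ caps the total weight of accumulated gains at $1/(2\eta)$, whatever the length.
With $\eta=3/\sB$, this is too little to separate the worlds.
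For the third, the rule collects the relevant answers, decodes them at a very small scale, and then repeatedly multiplies its own question by $\delta$.
\end{proof}

\begin{corollary}\label{cor:jump}
For a Boolean task, let $\e^\star(\delta)$ be the supremum of the errors tolerated by $\delta$-stable rules. Then
\[
\frac1{200\,\sA}\le\e^\star(1)\le\frac7{\sA},
\qquad\text{whereas}\qquad
\e^\star(\delta)=1\quad\text{for every }\delta>1 .
\]
\end{corollary}

The tightness result of~\citep{source} exhibits one bad rule.
By Theorems~\ref{thm:boolean} and~\ref{thm:errors}, on every Boolean task with $\sB\ge6$, \emph{every} stable solving rule amplifies some error by $\Omega(\kappa^\star)$.
The corollary shows that the boundary $\delta=1$ has a second meaning.
Beyond it, the worst rules amplify errors exponentially, but the best rules correct every error that can be corrected.

\section{Additional related work}\label{sec:related}

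\paragraph{Chain of Thought.}
Besides~\citep{source,li}, error accumulation has been analyzed for latent reasoning~\citep{zou} and under distribution shift~\citep{liang}.
Lam~\citep{lam} observes that a uniformly contractive loop forgets an input supplied as its initial state.
Chung, Choi, and Kim~\citep{chung} study the failure of error correction in affine recurrences.
Lower bounds on CoT length are known under restrictions on attention~\citep{amiri,bapo}, and Barcel\'o, Kozachinskiy, and Steifer~\citep{barcelo} characterize the length for one-layer hard-attention transformers.
Our only restriction on the steps is stability.
The Boolean tasks are motivated by work on reasoning in superposition~\citep{hao,zhu,gozeten}.
Part~3 of Theorem~\ref{thm:factor} concerns computation by equilibrium, as in~\citep{deq}.

\paragraph{Adversary bounds.}
Allowing negative weights~\citep{hls} strengthens $\Adv$ to a characterization of quantum query complexity~\citep{reichardt,lmrss}.
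The closest work to ours is that of Belovs and Yolcu~\citep{by}, who treat arbitrary linear oracles with unitary steps.
We borrow their catalyst, and we borrow from~\citep{lmrss} the idea of assembling all the queries of an algorithm into a feasible solution.
Our oracles and steps may be nonlinear.
A unitary step must preserve inner products, whereas a nonexpansive step need only satisfy one inequality per pair of worlds.
This is why the positive-weight bound appears here.
The program $\sB$, in which the catalyst pays for itself and becomes an attracting fixed point, is new to our knowledge.
Nonlinear quantum dynamics that \emph{expand} distances are known to speed up search drastically~\citep{al,cy}, in the same way as the rule of Example~\ref{ex:boolean}.

\section{Discussion and limitations}

Our results count questions and measure sensitivity.
They do not bound the computation inside a step, and a Kirszbraun extension may be expensive to evaluate or to learn.
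We also treat one hard prompt at a time, with $1$-stable ground truths that act token by token.
The constants in Theorem~\ref{thm:factor} are absolute, while Theorems~\ref{thm:length} and~\ref{thm:errors} leave gaps when the margin is small.

Two features of the framework of~\citep{source} are essential to the proofs.
Stability bounds the \emph{sum} of the coordinate-wise Lipschitz constants, which lets the same weights serve all pairs of worlds in the lower bound.
A rule may also read its earlier questions without error, which is used in part~3 of Theorem~\ref{thm:errors}.
Note too that the hypothesis in part~2 errs on the scratchpad as well as on the tokens.

Finally, the upper bounds use convexity and Euclidean geometry.
Kirszbraun's theorem does not apply to strings under Hamming distance or to distributions under total variation.
We leave open whether an adversary bound characterizes stable CoT in those spaces.

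\appendix

\section{Proofs of the main results}

We begin with two tools that are used throughout.

\begin{lemma}[Mixing profiles]\label{lem:mix}
The set $\cP\coloneqq\{(M(\mathbf u),N(\mathbf u)):\mathbf u\in\cU^Z\}$ is compact and convex, and contains $(0,0)$.
The minima defining $\sA$ and $\sB$ exist, and $0<\sA\le\sB<\infty$.
\end{lemma}

\begin{proof}
Let $\cP_0\subseteq\cP$ be the set of pairs obtained when every $u_z$ is a constant function.
It is a continuous image of $\cV^Z$, so it is compact, and the blank profile gives $(0,0)\in\cP_0$.
Since the dimension is finite, $\conv\cP_0$ is also compact.
The pair of an arbitrary profile is the integral over $[0,1]$ of a $\cP_0$-valued function, so it lies in $\conv\cP_0$.
Conversely, any convex combination is realized by placing the corresponding constant profiles on disjoint intervals whose lengths are the coefficients.
Hence $\cP=\conv\cP_0$.

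For each pair with $y_z\ne y_w$, choose a token on which $G_z$ and $G_w$ differ.
Let $u$ be a step function that takes each of these values on a set of positive measure, and set $u_z\coloneqq u$ for all $z$.
This profile has $N=0$ and $M\ge0$, and $M_{zw}>0$ whenever $Y_{zw}>0$.
Both programs are therefore feasible, and the minima exist because $\cP$ is compact.
Finally, $N\ge0$ gives $\sA\le\sB$, and $Y\ne0$ gives $\sA>0$.
\end{proof}

Kirszbraun's theorem~\citep{kirszbraun,valentine} states that a $\delta$-Lipschitz map from a subset of a real Hilbert space to a real Hilbert space extends to a $\delta$-Lipschitz map on the whole space.

\begin{lemma}[Extension]\label{lem:extend}
Let $(a_j,b_j)_{j\in J}$ be any nonempty family of pairs of contexts such that $\norm{b_i-b_j}\le\delta\norm{a_i-a_j}$ for all $i,j\in J$.
Then there is a $\delta$-Lipschitz map $F\colon\cX\to\cC$ with $F(a_j)=b_j$ for all $j$.
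\end{lemma}

\begin{proof}
The assumption makes $a_j\mapsto b_j$ a well-defined $\delta$-Lipschitz map.
Extend it by Kirszbraun's theorem, and compose the extension with the nearest-point projection onto $\cC$, which is $1$-Lipschitz.
Set $F(x_\star)\coloneqq F(0)$.
This preserves the Lipschitz constant, because $\norm{c}\le\sqrt5\le\rho(x_\star,c)$ for every $c\in\cC$.
\end{proof}

A step that applies such a map to one earlier question or answer is $\delta$-stable.

\subsection{Proof of Theorem~\ref{thm:factor}}\label{app:factor}

The first lemma converts a rule into a profile.
It allows the answers to be shrunk, which is needed for Theorem~\ref{thm:errors}.
For $\sigma\in(0,1]$, the map $\sigma g_z$ takes values in $\cC$, since $\cC$ is convex and contains $0$.

\begin{lemma}[From rules to profiles]\label{lem:lower}
Fix a $\delta$-stable $K$-step rule with values in $\cC$, and fix $\sigma\in(0,1]$ and $C>0$.
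Let $s_z$ be the scratchpad of $Q^{(K)}_{\sigma g_z}$, and suppose that $Y_{zw}\le C\norm{s_z-s_w}^2$ for all $z,w$.
Then
\[
\sA\le Ch\qquad\text{and}\qquad\sB\le(C+1)h
\]
hold with $h=\kappa_K(\delta^2)$.
If $\delta\le1$ and $\sigma<1$, they also hold with $h=\sigma^2/(1-\sigma^2)$.
\end{lemma}

\begin{proof}
Write $Q^{(k)}_{\sigma g_z}=(s^k_z,u^k_z)$, and let $R_k$ be the matrix of squared distances between these questions.
Let $M_k$ and $N_k$ be the gain and spread of the profile $(u^k_z)_{z\in Z}$.
Then $R_1=0$ and $N_k\le R_k$.
Since $g_z$ copies the scratchpad, the matrix of squared distances between the $k$-th answers is $\sigma^2(R_k+M_k)$.

Let $\gamma_{ki}$ and $\gamma'_{ki}$ be the Lipschitz constants of step $k$ in the $i$-th question and the $i$-th answer, so that $\sum_{i<k}(\gamma_{ki}+\gamma'_{ki})\le\delta$.
The prompt is the same in all worlds.
Stability and the Cauchy--Schwarz inequality therefore give
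\begin{equation}\label{eq:recursion}
R_k\le\delta\sum_{i<k}\Bigl(\gamma_{ki}R_i+\gamma'_{ki}\,\sigma^2(R_i+M_i)\Bigr).
\end{equation}
Define a $K\times K$ matrix $H$ through its rows, by $H_1\coloneqq0$ and
\[
H_k\coloneqq\delta\sum_{i<k}\Bigl(\gamma_{ki}H_i+\gamma'_{ki}\,\sigma^2(H_i+e_i)\Bigr),
\]
where $e_i$ is the $i$-th standard row vector.
The matrix $H$ is nonnegative and strictly lower triangular.
The coefficient of each $R_i$ in~\eqref{eq:recursion} is nonnegative, so induction on $k$ yields
\begin{equation}\label{eq:unrolled}
R_k\le\sum_{j}H_{kj}M_j\qquad\text{for all }k\in[K].
\end{equation}
This does not require any assumption on the signs of the entries of $M_j$.

Let $h_k$ be the sum of the entries of $H_k$.
Then $h_1=0$ and, for $k\ge2$,
\[
h_k\le\delta^2\max_{i<k}\max\{h_i,\ \sigma^2(h_i+1)\}.
\]
The sequence $\kappa_k(\delta^2)$ is nondecreasing and satisfies $\kappa_k(\delta^2)=\delta^2(\kappa_{k-1}(\delta^2)+1)$, so $h_k\le\kappa_k(\delta^2)$ by induction.
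If $\delta\le1$ and $\sigma<1$, induction also gives $h_k\le\sigma^2/(1-\sigma^2)$, because this number is the fixed point of $t\mapsto\sigma^2(t+1)$.
For either choice of $h$, all row sums of $H$ are thus at most $h$.

Put $\beta\coloneqq CH_K$.
By the assumption on the scratchpads and~\eqref{eq:unrolled},
\[
Y\le CR_K\le\sum_j\beta_jM_j,
\qquad
\norm{\beta}_1\le Ch .
\]
In particular $h>0$, since $Y\ne0$.
By Lemma~\ref{lem:mix}, some profile has gain $\sum_j\beta_jM_j/(Ch)$.
This proves $\sA\le Ch$.

Now let $W\coloneqq(C+1)h$, and define the nonnegative row vector
\[
\pi\coloneqq\sum_{l\ge0}W^{-l-1}\beta H^l .
\]
The sum is finite because $H$ is nilpotent.
We have $W\pi=\beta+\pi H$ and
\[
\norm{\pi}_1\le\sum_{l\ge0}W^{-l-1}\,Ch\cdot h^l=\frac{Ch}{W-h}=1 .
\]
By Lemma~\ref{lem:mix}, there is a profile $\mathbf u$ with $M(\mathbf u)=\sum_k\pi_kM_k$ and $N(\mathbf u)=\sum_k\pi_kN_k$.
Using~\eqref{eq:unrolled} again,
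\[
W M(\mathbf u)
=\sum_j\beta_jM_j+\sum_k\pi_k\sum_jH_{kj}M_j
\ge Y+\sum_k\pi_kR_k
\ge Y+N(\mathbf u).
\]
Hence $\sB\le W$.
\end{proof}

The second lemma converts a profile into a rule.

\begin{lemma}[From profiles to rules]\label{lem:upper}
Let $\theta\in(1,2]$ and $\delta\coloneqq\sqrt{\theta^2\sB/(1+\theta^2\sB)}$.
If $K\ge2$ and $\e\ge0$ satisfy
\[
\sqrt5\,\delta^{K-2}+\frac{\e}{1-\delta}\le r\coloneqq\frac{(\theta-1)m}{2},
\]
then some $\delta$-stable $K$-step rule tolerates $\e$, and in particular solves the task.
\end{lemma}

\begin{proof}
Let $\mathbf u$ be optimal for $\sB$, with gain $M$ and spread $N$.
Set $q_z\coloneqq(\theta y_z,u_z)\in\cC$ and $a_z\coloneqq g_z(q_z)$.
Since $\theta\ge1$, we have $\norm{q_z-q_w}^2=\theta^2Y_{zw}+N_{zw}\le\theta^2\sB M_{zw}$.
Therefore
\begin{equation}\label{eq:expand}
\norm{a_z-a_w}^2=\norm{q_z-q_w}^2+M_{zw}
\ge\Bigl(1+\frac1{\theta^2\sB}\Bigr)\norm{q_z-q_w}^2
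=\delta^{-2}\norm{q_z-q_w}^2 .
\end{equation}
Lemma~\ref{lem:extend} gives a $\delta$-Lipschitz map $F$ with $F(a_z)=q_z$ for all $z$.

Next, suppose that $y_z\ne y_w$, and let $a,a'\in\cC$ be within distance $r$ of $a_z,a_w$, respectively.
By~\eqref{eq:expand} and $\delta\le1$,
\[
\delta\norm{a-a'}\ge\norm{q_z-q_w}-2r\ge\theta\norm{y_z-y_w}-(\theta-1)m\ge\norm{y_z-y_w}.
\]
The inequality $\delta\norm{a-a'}\ge\norm{y_z-y_w}$ is trivial when $y_z=y_w$.
Lemma~\ref{lem:extend} therefore gives a $\delta$-Lipschitz map $F'$ that, for every $z$, equals $(y_z,0)$ on all contexts within distance $r$ of $a_z$.

The rule first asks the question $0$.
Steps $2,\dots,K-1$ apply $F$ to the previous answer, and step $K$ applies $F'$ to the previous answer.

Let $d_\cC(f,g_z)\le\e$.
Since $\e\le r<5$, the map $f$ sends contexts to contexts.
Put $\Gamma_k\coloneqq\norm{A_f^{(k)}-a_z}$.
As $g_z$ is $1$-Lipschitz, $\Gamma_k\le\e+\norm{Q_f^{(k)}-q_z}$.
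Hence $\Gamma_1\le\e+\sqrt5$, and $\Gamma_{k+1}\le\e+\delta\Gamma_k$ for $1\le k\le K-2$.
It follows that
\[
\Gamma_{K-1}\le\sqrt5\,\delta^{K-2}+\frac{\e}{1-\delta}\le r,
\]
so $Q_f^{(K)}=(y_z,0)$.
For $f=g_z$, the final answer is $g_z(y_z,0)=(y_z,0)=g_z(x_\star)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
If a rule solves the task, then $g_z(Q^{(K)}_{g_z})=(y_z,0)$, so the scratchpad of $Q^{(K)}_{g_z}$ is $y_z$.
Part~1 is then Lemma~\ref{lem:lower} with $\sigma=C=1$.

For part~2, choose $\theta>1$ so close to $1$ that the constant in Lemma~\ref{lem:upper} is at most the given $\delta$.
Apply that lemma with $\e=0$ and $K$ sufficiently large.

For part~3, note that $F\circ g_z$ has a unique fixed point in $\cC$, by Banach's theorem.
Inequality~\eqref{eq:expand} is also valid for $\theta=1$.
It then yields a $\delta_\star$-Lipschitz map $F$ such that $F\circ g_z$ fixes $(y_z,u_z)$, which proves sufficiency.
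Conversely, suppose that $F$ is $\delta$-Lipschitz and that the fixed points are $(y_z,u_z)$ for some profile $\mathbf u$.
Then
\[
Y+N(\mathbf u)\le\delta^2\bigl(Y+N(\mathbf u)+M(\mathbf u)\bigr).
\]
Rearranging shows that $\sB\le\delta^2/(1-\delta^2)$, which is the same as $\delta\ge\delta_\star$.

Finally, $\kappa_K(\delta)\ge\kappa_K(\delta^2)$ for $\delta\le1$, so part~1 gives $\kappa^\star\ge\max\{\sA,\sB/2\}$.
For $\delta<1$ we have $\kappa_K(\delta)\le\delta/(1-\delta)$.
Letting $\delta$ decrease to $\delta_\star$ in part~2 gives
\[
\kappa^\star\le\frac{\delta_\star}{1-\delta_\star}=\sB+\sqrt{\sB(1+\sB)}\le2\sB+\frac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}\label{app:length}

\begin{proof}
Both lower bounds are part~1 of Theorem~\ref{thm:factor} with $\delta=1$.

For the second upper bound, take $\theta=2$ in Lemma~\ref{lem:upper}, so that $r=m/2$.
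Then
\[
\frac1{1-\delta}=(1+\delta)(1+4\sB)\le8\sB+2 .
\]
If $K\ge2+(8\sB+2)\ln(9/m)$, then $\delta^{K-2}\le e^{-(1-\delta)(K-2)}\le m/9$.
With $\e\coloneqq m/(32\sB+8)$, this gives
\begin{equation}\label{eq:parameters}
\sqrt5\,\delta^{K-2}+\frac{\e}{1-\delta}\le\frac{\sqrt5\,m}{9}+\frac m4\le\frac m2 ,
\end{equation}
so the lemma applies.

For the first upper bound, let $T\coloneqq\lceil16\sA/m^2\rceil\ge1$ and let $\mathbf u$ be optimal for $\sA$.
Define $v_z(t)\coloneqq u_z(4t/m^2)$ for $t\le m^2/4$, and $v_z(t)\coloneqq0$ otherwise.
Then
\[
\norm{v_z}\le\frac m2
\qquad\text{and}\qquad
M(\mathbf v)=\frac{m^2}{4}M(\mathbf u)\ge\frac{m^2}{4\sA}\,Y\ge\frac4T\,Y .
\]
For $k\in[T+1]$, define the reference questions
\[
q_z^k\coloneqq\Bigl(2\sqrt{\tfrac{k-1}{T}}\;y_z,\ v_z\Bigr)\in\cC .
\]
For $k\in[T]$, they satisfy
\begin{equation}\label{eq:catalyst}
\norm{g_z(q_z^k)-g_w(q_w^k)}^2
=\frac{4(k-1)}{T}Y_{zw}+N(\mathbf v)_{zw}+M(\mathbf v)_{zw}
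\ge\norm{q_z^{k+1}-q_w^{k+1}}^2 .
\end{equation}
Lemma~\ref{lem:extend} gives $1$-Lipschitz maps $F_k$ with $F_k(g_z(q_z^k))=q_z^{k+1}$ for all $z$.

The rule first asks the question $0$, and for $k\in[T-1]$ its step $k+1$ applies $F_k$ to the previous answer.
In world $z$, the first question is within $\norm{v_z}\le m/2$ of $q_z^1$.
All the maps $g_z$ and $F_k$ are $1$-Lipschitz, so by induction
\[
\norm{A^{(T)}_{g_z}-g_z(q_z^T)}\le\frac m2 .
\]
If $y_z\ne y_w$, then~\eqref{eq:catalyst} with $k=T$ gives
\[
\norm{A^{(T)}_{g_z}-A^{(T)}_{g_w}}\ge2\norm{y_z-y_w}-m\ge\norm{y_z-y_w}.
\]
By Lemma~\ref{lem:extend}, some $1$-Lipschitz map sends $A^{(T)}_{g_z}$ to $(y_z,0)$ for every $z$.
Using it as step $T+1$ completes a stable rule that solves the task.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boolean}}\label{app:boolean}

\begin{proof}
We have $Y_{zw}=4$ if $P(z)\ne P(w)$, and $Y_{zw}=0$ otherwise.
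Write $u_{z,i}$ for the $i$-th coordinate of $u_z$.
Expanding the squares gives
\[
M(\mathbf u)_{zw}=4\sum_{i:z_i\ne w_i}\int_0^1u_{z,i}(t)\,u_{w,i}(t)\,dt .
\]
The values of $\Adv$ and $\CAdv$ do not change if each $p_z$ is only required to be nonnegative with total mass at most $1$, because both objectives are nondecreasing in $p$.

\emph{The latent task.}
Let $\mathbf u$ be optimal for $\sA$, and put $p_z(i)\coloneqq\int u_{z,i}^2$.
Each $p_z$ has mass at most $1$.
If $P(z)\ne P(w)$, the Cauchy--Schwarz inequality gives
\[
\frac1{\sA}\le\frac{M(\mathbf u)_{zw}}4\le\sum_{i:z_i\ne w_i}\sqrt{p_z(i)\,p_w(i)} .
\]
Hence $\Adv(P)\le\sA$.
Conversely, let $p$ be optimal for $\Adv(P)$, and take the constant functions $u_{z,i}\coloneqq\sqrt{p_z(i)}$.
Then $M(\mathbf u)\ge0$, and $M(\mathbf u)_{zw}\ge4/\Adv(P)$ whenever $P(z)\ne P(w)$.
Hence $\sA\le\Adv(P)$.

\emph{The soft-token task.}
Let $\mathbf u$ be optimal for $\sA$, and put $p_z(i)\coloneqq\int|u_{z,i}|$.
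Each $p_z$ has mass at most $1$, because $\cV$ is the unit ball of $\ell_1^n$.
All coordinates lie in $[-1,1]$, so $\int u_{z,i}u_{w,i}\le\min\{p_z(i),p_w(i)\}$.
As above, this gives $\CAdv(P)\le\sA$.

Conversely, let $p$ be optimal for $\CAdv(P)$.
We use correlated sampling~\citep{kt}, in its exponential form~\citep{mj}.
Regard $[0,1]$ as a probability space carrying independent standard exponential variables $\xi_1,\dots,\xi_n$.
Let
\[
I_z\coloneqq\argmin_{i:\,p_z(i)>0}\ \frac{\xi_i}{p_z(i)},
\qquad
u_z\coloneqq e_{I_z}.
\]
Fix $i$ with $p_z(i),p_w(i)>0$, and put $\lambda_j\coloneqq\max\{p_z(j)/p_z(i),\,p_w(j)/p_w(i)\}$, so that $\lambda_i=1$.
Up to a null set, $I_z=I_w=i$ holds exactly when $\xi_j>\lambda_j\xi_i$ for all $j\ne i$.
Therefore
\[
\int u_{z,i}u_{w,i}
=\mathbb E\Bigl[e^{-\xi_i\sum_{j\ne i}\lambda_j}\Bigr]
=\frac1{\sum_j\lambda_j}
\ge\frac1{1/p_z(i)+1/p_w(i)}
\ge\frac12\min\{p_z(i),p_w(i)\}.
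\]
The resulting bound is trivial if $p_z(i)$ or $p_w(i)$ is zero.
Thus $M(\mathbf u)\ge0$, and $M(\mathbf u)_{zw}\ge2/\CAdv(P)$ whenever $P(z)\ne P(w)$.
Hence $\sA\le2\CAdv(P)$.

\emph{The remaining claims.}
Every gain has entries at most $4$, so $\sA\ge1$.
The proof of Theorem~\ref{thm:factor} showed that $\kappa^\star\ge\sA$, and $\kappa^\star\le\kappa_{K^\star}(1)=K^\star-1$ by definition.
Theorem~\ref{thm:length} with $m=2$ gives $K^\star-1\le\lceil4\sA\rceil$, and then
$\sB\le2(K^\star-1)\le8\sA+2\le10\sA$.

For the latent task, the optimal profile above is constant, and $m^2/4=1$.
All the reference questions in Appendix~\ref{app:length} therefore lie in the set of contexts whose token function is constant.
This set is closed and convex, is isometric to $[-2,2]\times\cV\subset\R^{n+1}$, and is preserved by every $g_z$.
Composing each $F_k$ and the final step with the projection onto it preserves their Lipschitz constants and prescribed values.
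The construction thus goes through within this set.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:errors} and Corollary~\ref{cor:jump}}\label{app:errors}

\begin{proof}[Proof of Theorem~\ref{thm:errors}]
Part~1 follows from Lemma~\ref{lem:upper} and~\eqref{eq:parameters}.

For part~2, let $\sigma\coloneqq1-3/\sB\in[1/2,1)$.
Each $\sigma g_z$ is $1$-stable, and $d(\sigma g_z,g_z)\le3\sqrt5/\sB\le7/\sB$.
Let $s_z$ be the scratchpad of $Q^{(K)}_{\sigma g_z}$, and suppose that $\norm{s_z-y_z}\le m/4$ for every $z$.
If $y_z\ne y_w$, then
\[
\norm{s_z-s_w}\ge\norm{y_z-y_w}-\frac m2\ge\frac12\norm{y_z-y_w}.
\]
Lemma~\ref{lem:lower} therefore applies with $C=4$ and $\delta=1$.
Since $\sigma^2/(1+\sigma)\le1/2$, it gives
\[
\sB\le\frac{5\sigma^2}{1-\sigma^2}\le\frac{5}{2(1-\sigma)}=\frac{5\sB}{6},
\]
which is a contradiction.
Hence $\norm{s_z-y_z}>m/4$ for some $z$.
The rule solves the task, so the scratchpad of $Q^{(K)}_{g_z}$ is $y_z$.
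Comparing scratchpads, we obtain
\[
\TMR(\sigma g_z,g_z)\ge\sigma\norm{s_z-y_z}>\frac m8 .
\]

For part~3, first let $z,w$ attain the minimum in the definition of $\e_0$.
The hypothesis $f\coloneqq(g_z+g_w)/2$ satisfies $d_\cC(f,g_z)\le\e_0$ and $d_\cC(f,g_w)\le\e_0$.
Its last question cannot equal both $(y_z,0)$ and $(y_w,0)$, so no rule tolerates $\e_0$.

Now let $\delta>1$ and $0\le\e<\e_0$.
For each pair with $y_z\ne y_w$, choose a token $v$ that maximizes $\norm{G_z(v)-G_w(v)}$, and form the context with scratchpad $0$ and constant token function $v$.
List these contexts as $c_1,\dots,c_J$.
Give $\cX^J$ the maximum metric $\rho_\infty$, and set $b_z\coloneqq(g_z(c_1),\dots,g_z(c_J))$.
Then $\rho_\infty(b_z,b_w)\ge2\e_0$ whenever $y_z\ne y_w$.

Let $\psi$ equal $1$ on $[0,\e]$, equal $0$ on $[\e_0,\infty)$, and be affine in between.
For $b\in\cX^J$, define
\[
\Psi(b)\coloneqq\sum_{y}\psi\Bigl(\min_{z:\,y_z=y}\rho_\infty(b,b_z)\Bigr)\,y,
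\]
where $y$ ranges over the distinct targets.
At most one coefficient is nonzero.
Hence $\norm{\Psi(b)}\le1$, and $\Psi(b)=y_z$ whenever $\rho_\infty(b,b_z)\le\e$.
The map $\Psi$ is $L$-Lipschitz for some finite $L$.
Choose an integer $I\ge0$ with $\delta^I\ge JL$.

The first $J$ steps of the rule ask the fixed questions $c_1,\dots,c_J$.
Given their answers $a_1,\dots,a_J$, step $J+1$ returns $(\delta^{-I}\Psi(a_1,\dots,a_J),0)$.
The coordinate-wise Lipschitz constants of this step sum to at most $JL\delta^{-I}\le1$.
By Lemma~\ref{lem:extend}, there is a $\delta$-Lipschitz map that sends $(s,0)$ to $(\delta s,0)$ whenever $\norm{s}\le1/\delta$.
Each of the next $I$ steps applies this map to the previous \emph{question}.
The rule is $\delta$-stable, and its last question is $(y_z,0)$ whenever $d_\cC(f,g_z)\le\e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
In both Boolean tasks, a token $e_i$ with $z_i\ne w_i$ gives $\norm{G_z(e_i)-G_w(e_i)}=2$, which is the largest possible value.
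Hence $\e_0=1$, and part~3 of Theorem~\ref{thm:errors} gives $\e^\star(\delta)=1$ for $\delta>1$.

Since $m=2$ and $1\le\sA\le\sB\le10\sA$, part~1 gives
\[
\e^\star(1)\ge\frac2{32\sB+8}\ge\frac1{20\sB}\ge\frac1{200\sA}.
\]
If $\sB\ge6$, part~2 shows that no stable rule tolerates $7/\sB$.
If $\sB<6$, then $\e^\star(1)\le\e_0=1\le7/\sB$.
In either case, $\e^\star(1)\le7/\sB\le7/\sA$.
\end{proof}

\end{document}
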